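# On the tail conditions in the moderate deviation principle for empirical and bootstrap measures

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 60F10, 62G09, 62G20.

*Key words and phrases.* moderate deviations, empirical measure, bootstrap, heavy tails, plug-in estimator.

**Abstract**

The moderate deviation principles for the empirical measure and the bootstrap measure cover an unbounded function only if its tail is light enough. We ask whether another measure-valued estimator can require less. We consider densities on the $d$-dimensional cube with values in $[1/2,2]$, and classes of square integrable functions defined by their tails. If the density is only known to be continuous, no estimator admits a larger class than the empirical measure. If it has Hölder–Zygmund smoothness $s>0$, all square integrable functions can be admitted at the scale $b_n$ if and only if $\liminf n^{s/d}b_n>0$. For a general class we give a necessary and sufficient condition, provided $nb_n^2/\log n$ tends to zero or stays away from zero. The optimal estimators, which may be signed if $s\ge1$, have bootstrap versions with which they satisfy the joint principle.

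## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with a common probability measure (pm) $P$. Let $\hat P_n$ be their empirical measure, and let $P_n^*$ be the empirical measure of a bootstrap sample of size $n$. Fix $b_n>0$ with $b_n\to0$ and $nb_n^2\to\infty$. A moderate deviation principle (MDP) for these measures describes the deviations of order $b_n$ of many statistics $T(\hat P_n)$, $T(P_n^*)$ at once. Its scope depends on the set $\Phi$ of functions $f$ whose integrals it controls, since $\Phi$ has to contain the influence functions.

Ermakov (2004, 2012) proved the joint MDP for $P_n^*-\hat P_n$ and $\hat P_n-P$ when the functions of $\Phi$ satisfy
$$(nb_n^2)^{-1}\log\big(nP(|f|>b_n^{-1})\big)\to-\infty. \tag{1.1}$$
For $\hat P_n$ alone and regular sequences $b_n$, the relevant condition is the weaker one
$$(nb_n^2)^{-1}\log\big(nP(|f|>nb_n)\big)\to-\infty \tag{1.2}$$
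(see Ledoux, 1992; Arcones, 2003; Eichelsbacher and Löwe, 2003; and, for bounded functions, Borovkov and Mogulskii, 1980). Ermakov also showed that (1.2) does not suffice for $P_n^*$. If $b_n$ is a power of $n$, both conditions require all moments of $f$, although the rate function involves only the second.

For one given $f$, a finite variance is enough. Suitable estimators of $\int f\,dP$ then obey Gaussian upper bounds with the sharp constant (see Catoni, 2012; Lee and Valiant, 2020; and, for related results, Devroye, Lerasle, Lugosi and Oliveira, 2016; Minsker, 2022; Cai, Li and Xu, 2026). But these estimators are not additive in $f$, so they give no measure to substitute into a functional. This suggests the question of the paper. *Are (1.1) and (1.2) defects of $P_n^*$ and $\hat P_n$, or must every random measure that estimates $P$ pay such a price?*

We answer it for densities on a cube with values in $[1/2,2]$. Condition (1.1) can be avoided by averaging the bootstrap weights. The tail condition of the empirical measure cannot be weakened by any estimator if the density is only known to be continuous. It can be weakened if the density is smooth, although no regularity of $f$ is assumed, and we determine by how much. For low smoothness and $\Phi=L_q$, $q>2$, the MDP is attainable at small scales and at large scales, but no estimator attains it in between.

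The necessity results cited above concern sample means only. We know of no earlier moderate deviation result of this kind for arbitrary measure-valued estimators. The closest works treat other questions. Bickel and Ritov (2003) showed that a rate optimal density estimator cannot estimate the integrals of all bounded functions efficiently. Giné and Nickl (2008) showed that smoothing extends the uniform central limit theorem beyond Donsker classes. Kunsch (2024) compared the confidence of linear and nonlinear Monte Carlo quadratures, where the measure is known and the integrand is not.

Several of our tools are borrowed. Random perturbations of a distribution are used as in Assouad (1983) and Devroye and Györfi (1990), and bad functions are combined with random signs as in Stein (1961). Lemma 5.3 contains a form of the lower bound of Montgomery-Smith (1990) for Rademacher sums. Removing bias by an expansion around a pilot estimator is also a known idea (see Robins, Li, Tchetgen and van der Vaart, 2008).

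We use the following notation. The letters $C,c$ stand for positive constants that may change, $\chi$ for an indicator, and $[t]$, $\lceil t\rceil$ for the lower and upper integer parts. A *charge* is a finite signed measure, and $Gf=\int f\,dG$. The sample space is $S=[0,1)^d$ with Lebesgue measure $\lambda$, and $\|f\|$ is the norm in $L_2=L_2(\lambda)$. The partition of $S$ into $2^{dk}$ dyadic cubes is $\mathcal D_k$. A *step function* is constant on the cubes of some $\mathcal D_k$. Events $E_n$ are *negligible* if $(nb_n^2)^{-1}\log\mathbf P(E_n)\to-\infty$.

## 2. Main Results

We first describe the models and the classes of functions. We assume only $b_n\to0$ and $nb_n^2\to\infty$, and $n$ may run through any infinite set of integers.

Let $\mathcal P_0$ be the set of pms on $S$ having a continuous density $p$ with $1/2\le p\le2$. For $s>0$ put $r=[s]+1$. Let $\mathcal P_s\subset\mathcal P_0$ be defined by the bound
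$$|\Delta_y^rp(x)|\le|y|^s,\qquad x,\ x+ry\in S,$$
on the $r$-th differences. For $s<1$ this is the usual Hölder condition.

A *tail class* is a linear space $\Phi$ of real square integrable Borel functions that contains the bounded ones and has the following property:

> if $f\in\Phi$ and $\lambda(|g|>y)\le2\lambda(|f|>y)$ for all $y\ge0$, then $g\in\Phi$.

The spaces $L_q$, $q\ge2$, are examples. Let $\Lambda_{0\Phi}$ be the set of charges of total mass zero that integrate every $f\in\Phi$. It carries the $\tau_\Phi$-topology and the $\sigma$-field generated by the maps $G\mapsto Gf$, $f\in\Phi$. The rate function is that of Ermakov (2004),
$$\rho^2(G_2,G_1)=\frac12\int\Big(\frac{dG_2}{dP}\Big)^2dP+\frac12\int\Big(\frac{dG_1}{dP}\Big)^2dP,$$
with the value $\infty$ if a density does not exist.

Let $\tilde P_n,\tilde P_n^*$ be random charges and $Y_n=b_n^{-1}(\tilde P_n^*-\tilde P_n,\ \tilde P_n-P)$. The pair satisfies the *joint MDP on $\Phi$ at $P$* if, for every measurable $\Omega\subset\Lambda_{0\Phi}^2$,
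$$-\inf_{\operatorname{int}\Omega}\rho^2\le\liminf_{n\to\infty}\frac{\log\mathbf P(Y_n\in\Omega)}{nb_n^2}\le\limsup_{n\to\infty}\frac{\log\mathbf P(Y_n\in\Omega)}{nb_n^2}\le-\inf_{\operatorname{cl}\Omega}\rho^2. \tag{2.1}$$

Our negative results exclude much less than (2.1). An *estimator* is any charge $\tilde P_n$ depending measurably on the sample and possibly on an independent randomization. It is *sub-Gaussian on $\Phi$ over $\mathcal P_s$* if for each $P\in\mathcal P_s$ there is $\kappa>0$ such that
$$\limsup_{n\to\infty}(nb_n^2)^{-1}\log\mathbf P(|\tilde P_nf-Pf|>b_n)\le-\kappa/\|f\|^2,\qquad f\in\Phi. \tag{2.2}$$
Here $\kappa/0=\infty$, and the error counts as infinite if $\tilde P_n$ does not integrate $f$. The convergence need not be uniform in $P$ or $f$. The joint MDP implies (2.2) with $\kappa=1/4$.

To state the tail conditions, put
$$\varphi_f(u)=\inf\{y\ge0:\lambda(|f|>y)\le u\},\qquad\bar\varphi_f(u)=\frac1u\int_0^u\varphi_f(v)\,dv,$$
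$$u_n(t)=\frac{b_n^2e^{-t}}t,\qquad T_n=\max\Big\{1,\ \log\frac{b_n^{-d/s}}n\Big\}\quad(s>0).$$

**A.** For every $f\in\Phi$ and $R>0$,
$$\lim_{n\to\infty}\ \sup_{1\le t\le Rnb_n^2}\frac{b_n}t\,\varphi_f(u_n(t))=0.$$

**B.** For every $f\in\Phi$,
$$\lim_{n\to\infty}\ \sup_{1\le t\le T_n}\frac{b_n}t\,\bar\varphi_f(u_n(t))=0.$$

The endpoint $t=Rnb_n^2$ shows that A implies (1.2). For power sequences $b_n$ the two are equivalent (Example 3.1). The Cauchy–Schwarz inequality gives
$$\frac{b_n}t\,\bar\varphi_f(u_n(t))\le e^{t/2}\Big(\int_0^{b_n^2}\varphi_f^2\,du\Big)^{1/2}. \tag{2.3}$$
Hence B holds for $\Phi=L_2$ if $T_n$ is bounded, and in particular if $s\ge d/2$.

We now define the estimators. Let $\mathcal J_n$ be a partition $\mathcal D_k$ with $M_n$ cubes, where
$$M_n\to\infty,\qquad M_n=o(\min\{nb_n^2,\ b_n^{-1/2}\}).$$
Given a random charge $Q_n$, put
$$\tilde P_n=\sum_{J\in\mathcal J_n}\hat P_n(J)\frac{Q_n(\cdot\cap J)}{Q_n(J)},\qquad\tilde P_n^*=\sum_{J\in\mathcal J_n}P_n^*(J)\frac{Q_n(\cdot\cap J)}{Q_n(J)}. \tag{2.4}$$
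If $Q_n(J)=0$, the ratio is replaced by the uniform pm on $J$.

The choice $Q_n=\hat P_n$ gives the *empirical pair*. In this case $\tilde P_n=\hat P_n$, and $\tilde P_n^*$ is obtained by averaging the bootstrap weights of the observations within each cube $J$.

For $s>0$ we also need the *trimmed pair*, which ignores overcrowded cells. It suffices to define it for large $n$. Put
$$n'=\lceil n/2\rceil,\qquad\gamma=\min\{s,1\}/(4d),\qquad L=\lceil1/\gamma\rceil.$$
Let $h$ be the largest power of $1/2$ not exceeding $b_n^{1/(4d)}$. Let $\hat p$ be the histogram of $X_{n'+1},\dots,X_n$ on the dyadic cubes of side $h^2$, with its values truncated to $[1/2,2]$.

Let $N$ be the least power of $2^d$ with $N\ge ne^{T_n}$. For a dyadic cube $I$ of volume $1/N$, let $n_I$ be the number of points among $X_1,\dots,X_{n'}$ in $I$, and let $\hat\pi_I=\int_I\hat p\,d\lambda$. Define
$$w_I(l)=(1-\hat\pi_I)^{l-n'}\sum_{i=0}^{L-l}\binom{n'-l}i(-\hat\pi_I)^i,\qquad1\le l\le L,$$
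and $w_I(l)=0$ for other $l$. Let $\Pi$ be the orthogonal projection of $L_2$ onto the functions that are polynomials of degree less than $r$ on each $I$. The trimmed pair is (2.4) with
$$Q_nf=\frac1{n'}\sum_Iw_I(n_I)\sum_{i\le n',\ X_i\in I}(\Pi f)(X_i). \tag{2.5}$$

**Theorem 2.1.** *Let $\Phi$ be a tail class.*

*i. If* A *holds, the empirical pair satisfies the joint MDP on $\Phi$ at every $P\in\mathcal P_0$.*

*ii. If $s>0$ and* B *holds, the trimmed pair satisfies the joint MDP on $\Phi$ at every $P\in\mathcal P_s$.*

**Remark 2.1.** The pairs do not depend on $\Phi$. They depend on $b_n$, and the trimmed pair also on $s$. The trimmed pair consists of pms if $s<1$ and of charges of total mass one if $s\ge1$. We do not know whether pms always suffice when $s\ge1$.

The next theorem shows that no estimator can do better.

**Theorem 2.2.** *Let $\Phi$ be a tail class, and let some estimator be sub-Gaussian on $\Phi$ over $\mathcal P_s$.*

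*i. If $s=0$, or if $0<s<d/2$ and $nb_n^2=o(\log n)$, then* A *holds.*

*ii. If $s>0$ and $\liminf nb_n^2/\log n>0$, then* B *holds.*

**Remark 2.2.** The two theorems give a necessary and sufficient condition whenever $nb_n^2/\log n$ tends to zero or stays away from zero. If $s=0$ or $s\ge d/2$, they do so for every sequence $b_n$. In case i, if any estimator satisfies (2.2) with any constants, then $\hat P_n$ itself satisfies the MDP on $\Phi$ with the exact rate function.

**Remark 2.3.** The conditions have the following meaning. Multiplying the density by $e^t$ on a set of measure $u_n(t)$ costs relative entropy of order $b_n^2$. Condition B asks that this move the integral of $f$ by only $o(b_n)$. An estimator whose density is at most $Ce^{T_n}$ is protected against larger $t$. A lower ceiling is impossible, because small bias forces the estimator to put masses of order $1/n$ on cubes of side of order $b_n^{1/s}$.

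For moment conditions the answer is explicit. Call $\Phi$ *attainable* if some estimator is sub-Gaussian on $\Phi$ over $\mathcal P_s$.

**Theorem 2.3.** *Let $s>0$ and $2<q<\infty$.*

*i. $L_2$ is attainable if and only if $\liminf n^{s/d}b_n>0$.*

*ii. $L_q$ is attainable if $sq\ge d$ or if $nb_n^2=o(\log n)$.*

*iii. If $sq<d$ and $\liminf nb_n^2/\log n>0$, then $L_q$ is attainable if and only if*
$$\liminf_{n\to\infty}\ b_n\,\big(n(\log n)^{q-1}\big)^{s/(d-(q-2)s)}>0. \tag{2.6}$$

*In each of the attainable cases, one of the two pairs satisfies the joint MDP on that class at every $P\in\mathcal P_s$.*

Theorems 2.1, 2.2 and 2.3 are proved in Sections 4, 5 and 6.

## 3. Examples

**Example 3.1. Power zones.** Let $b_n=n^{-\alpha}$ with $0<\alpha<1/2$. Conditions (1.1) and (1.2) both take the form
$$y^{-\nu}\log\lambda(|f|>y)\to-\infty\quad\text{as }y\to\infty,$$
with $\nu=(1-2\alpha)/\alpha$ and $\nu=(1-2\alpha)/(1-\alpha)$ respectively.

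Under (1.2) we have $\varphi_f(u)=o(|\log u|^{1/\nu})$ as $u\to0$. The expression in A is therefore
$$o(1)\,\big(b_nt^{1/\nu-1}+b_n|\log b_n|^{1/\nu}\big).$$
Since $b_n(nb_n^2)^{1/\nu-1}=1$, A is equivalent to (1.2). Thus over $\mathcal P_0$, condition (1.2) suffices for the empirical pair and is necessary for every estimator.

Over $\mathcal P_s$ with $s>0$, finitely many moments are enough. By Theorem 2.3, $L_q$ with $q\ge2$ is attainable exactly when
$$q\ge2+\frac ds-\frac1\alpha .$$
For instance, let $\alpha=1/4$. Then (1.1) excludes even Gaussian tails, and (1.2) holds with $\nu=2/3$. The trimmed pair needs only a finite variance if $s\ge d/4$.

**Example 3.2. A gap between two zones.** Let $d=1$, $s=1/4$ and $\Phi=L_3$. The empirical pair satisfies the joint MDP if $b_n=o(\sqrt{\log n/n})$. The trimmed pair satisfies it if $b_n\ge c(n\log^2n)^{-1/3}$. If
$$b_n\ge c\sqrt{\log n/n}\qquad\text{and}\qquad b_n=o\big((n\log^2n)^{-1/3}\big),$$
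no estimator is even sub-Gaussian.

**Example 3.3. Variance.** Let $T(Q)=Qf^2-(Qf)^2$ with $f\in L_4$. Let $s>0$, $P\in\mathcal P_s$ and $b_n\ge cn^{-s/d}$. Put $g=f-Pf$ and suppose that $\sigma^2=\operatorname{Var}_P(g^2)>0$.

For charges of mass one, $T(Q)=Qg^2-(Qg)^2$. By the joint MDP on $L_2$, the events $(\tilde P_ng)^2>\epsilon b_n$ and $(\tilde P_n^*g)^2>\epsilon b_n$ are negligible for the trimmed pair. Hence
$$\lim_{n\to\infty}\frac{\log\mathbf P(T(\tilde P_n^*)-T(\tilde P_n)>b_n)}{nb_n^2}=\lim_{n\to\infty}\frac{\log\mathbf P(T(\tilde P_n)-T(P)>b_n)}{nb_n^2}=-\frac1{2\sigma^2}.$$
The only moment used is the one that defines $\sigma^2$.

## 4. Proof of Theorem 2.1

We treat the two pairs together. For the trimmed pair, $\mathbf E'$ denotes expectation given $\hat p$. For the empirical pair, put $\mathbf E'=\mathbf E$ and $n'=n$.

**Lemma 4.1.** *For large $n$ the following hold.*

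*i. For the trimmed pair, $0\le w_I\le4$, and the density of $Q_n$ is bounded in absolute value by $Ce^{T_n}$.*

*ii. Outside a negligible event determined by $\hat p$, we have $|\mathbf E'Q_ng-Pg|\le Cb_n\|g\|$ for all $g\in L_2$.*

*iii. For all bounded $g$ and real $\tau$,*
$$\log\mathbf E'\exp\{\tau n'(Q_ng-\mathbf E'Q_ng)\}\le Cn\tau^2\int g^2e^{C|\tau g|}\,d\lambda. \tag{4.1}$$

*Proof.* We have $n'\hat\pi_I\le2n/N\le1$. The terms of the alternating sum in $w_I$ therefore decrease in absolute value, and the sum lies in $[0,1]$. Also $(1-\hat\pi_I)^{-n'}\le4$. The kernel of $\Pi$ is bounded by $CN$ and vanishes unless both arguments lie in the same cube. Only cubes with $n_I\le L$ contribute to (2.5), and $N\le2^dne^{T_n}$. This proves i.

Statement ii is trivial for the empirical pair. For the trimmed pair we use Whitney's inequality (Brudnyi, 1970). It states that on a cube, the uniform distance from a continuous function to the polynomials of degree less than $r$ is at most $C(r,d)$ times the supremum of its $r$-th differences. It gives
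$$\sup|\Pi p-p|\le CN^{-s/d}\le Cb_n. \tag{4.2}$$

On a cube of side $h$ the approximating polynomial is bounded, so its gradient is at most $C/h$. Thus $p$ oscillates by at most $C(h^s+h)\le Cb_n^\gamma$ on each histogram cell. These cells have volume at least $cb_n^{1/2}$, and $\gamma\le1/4$. By Bernstein's inequality,
$$\sup|\hat p-p|\le Cb_n^\gamma \tag{4.3}$$
outside an event of probability at most $Cb_n^{-1/2}e^{-cnb_n}$. This event is negligible.

Put $\pi_I=P(I)$. Conditioning on one observation gives
$$\mathbf E'Q_ng=\sum_Iv_I\int_I(\Pi g)\,p\,d\lambda,\qquad v_I=\sum_{l=1}^Lw_I(l)\binom{n'-1}{l-1}\pi_I^{l-1}(1-\pi_I)^{n'-l}.$$
Let $z=(\pi_I-\hat\pi_I)/(1-\hat\pi_I)$. Then $1-z=(1-\pi_I)/(1-\hat\pi_I)$ and $\pi_I-\hat\pi_I(1-z)=z$. Inserting the definition of $w_I$ and collecting the terms with $l-1+i=j$, we get
$$v_I=\sum_{j=0}^{L-1}\binom{n'-1}jz^j(1-z)^{n'-1-j}.$$
The same sum over all $j\le n'-1$ equals one. Under (4.3) we have $n'|z|\le Cb_n^\gamma$, so
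$$|v_I-1|\le(1+|z|)^{n'}\sum_{j\ge L}\frac{(n'|z|)^j}{j!}\le Cb_n^{\gamma L}\le Cb_n.$$
Since $\int(\Pi g)p\,d\lambda=\int g\,\Pi p\,d\lambda$, this and (4.2) prove ii.

For iii, let $\bar g$ equal, on each cube $I$, the $\lambda$-mean of $|g|$ over $I$. For the empirical pair let $\bar g=|g|$. For every sample, the contribution of a cube $I$ to $n'$ times (2.5) is at most $C\bar g|_I$ in absolute value. So for either pair, moving one observation from $x$ to $x'$ changes $n'Q_ng$ by at most $C_1(\bar g(x)+\bar g(x'))$. The martingale differences of $n'Q_ng$ therefore satisfy
$$|D_i|\le C_1(\bar g(X_i)+P\bar g).$$

The function $\Gamma(y)=y^2e^{|\tau|y}$ is convex and increasing on $[0,\infty)$, and $e^{\tau D}\le1+\tau D+\tau^2\Gamma(|D|)$. By Jensen's inequality, the conditional mean of $\Gamma(|D_i|)$ given the past is at most
$$P\,\Gamma(2C_1\bar g)\le2\int\Gamma(2C_1|g|)\,d\lambda.$$
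Successive conditioning gives (4.1). $\square$

**Lemma 4.2.** *Let $f\in\Phi$, and let $\mathcal G_n(\epsilon)$ be the set of functions $g$ with $|g|\le|f|+b_n^{-1/2}$ and $\|g\|\le\epsilon$. Then for every $x>0$,*
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}(nb_n^2)^{-1}\log\sup_{g\in\mathcal G_n(\epsilon)}\mathbf P(|Q_ng-Pg|>xb_n)=-\infty.$$

*Proof.* Put $T=T_n$ for the trimmed pair. For the empirical pair put $T=Rnb_n^2$ with an arbitrary $R\ge1$. By B or A respectively, the supremum in that condition is at most some $\eta_n\to0$, and we may take $\eta_n\ge b_n^{1/2}$. Since $\varphi_f\le\bar\varphi_f$, in both cases
$$\lambda(|f|>\eta_nt/b_n)\le u_n(t)\le b_n^2e^{-t},\qquad1\le t\le T. \tag{4.4}$$

Let $Z=\{|f|>\eta_nT/b_n\}$. On $Z$ we have $|g|\le2|f|$. For the trimmed pair,
$$\int_Z|f|\,d\lambda\le u_n(T)\bar\varphi_f(u_n(T))\le\eta_nb_ne^{-T}.$$
By Lemma 4.1.i, both $Q_n(g\chi_Z)$ and $P(g\chi_Z)$ are then $O(\eta_nb_n)$ for every sample. For the empirical pair, $|P(g\chi_Z)|\le4\|f\|u_n(T)^{1/2}=o(b_n)$, and the sample meets $Z$ with probability at most $2nu_n(T)\le2e^{-Rnb_n^2}$.

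It remains to treat $g_1=g\chi_{S\setminus Z}$. Split $S\setminus Z$ into the set where $b_n|f|\le\eta_n$ and the sets where $j\eta_n<b_n|f|\le(j+1)\eta_n$, $1\le j\le T$. For $\tau=\pm b_n/\epsilon$, (4.4) gives
$$\int g_1^2e^{C|\tau g_1|}d\lambda\le\epsilon^2e^{2C\eta_n/\epsilon}+\eta_n^2\sum_{j\ge1}(j+2)^2e^{-j+C\eta_n(j+2)/\epsilon}=\epsilon^2+o(1).$$
By (4.1) and Chebyshev's inequality, uniformly in $g$,
$$\mathbf P(|Q_ng_1-\mathbf E'Q_ng_1|>xb_n/2)\le2\exp\Big\{-nb_n^2\Big(\frac x{4\epsilon}-C-o(1)\Big)\Big\}.$$
By Lemma 4.1.ii, for small $\epsilon$ the bias is at most $xb_n/4$ outside a negligible event. Let $\epsilon\to0$, and then $R\to\infty$. $\square$

**Lemma 4.3.** *Let $f\in\Phi$ and $x,R>0$. There is $\epsilon>0$ such that, whenever $g=f-f_0$ with a step function $f_0$ and $\|g\|\le\epsilon$,*
$$\limsup_{n\to\infty}(nb_n^2)^{-1}\log\mathbf P\big(|\tilde P_ng-Pg|+|\tilde P_n^*g-Pg|>xb_n\big)\le-R.$$

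*Proof.* For large $n$, every $J\in\mathcal J_n$ has $P(J)\ge b_n^{1/2}$. Apply Lemma 4.2 to the functions $\chi_J$, and Hoeffding's inequality to $\hat P_n(J)$ and $P_n^*(J)$. Outside a negligible event we get
$$Q_n(J)\ge P(J)/2,\qquad\hat P_n(J)\le2P(J),\qquad P_n^*(J)\le3P(J),\qquad J\in\mathcal J_n. \tag{4.5}$$

Let $g_{\mathcal J}$ be the conditional expectation of $g$ given $\mathcal J_n$ under $P$. Then $|g_{\mathcal J}|\le4\epsilon M_n=o(b_n^{-1/2})$ and $Pg_{\mathcal J}^2\le2\epsilon^2$. Under (4.5),
$$\tilde P_ng-Pg=(\hat P_n-P)g_{\mathcal J}+\sum_J\frac{\hat P_n(J)}{Q_n(J)}\,Q_n\big((g-g_{\mathcal J})\chi_J\big).$$
The same identity holds for $\tilde P_n^*$, with $P_n^*$ in place of $\hat P_n$.

In both identities the sum is at most $6\max_\sigma Q_n(\sigma(g-g_{\mathcal J}))$ in absolute value. Here $\sigma$ runs through the $2^{M_n}=e^{o(nb_n^2)}$ functions equal to $\pm1$ on each $J$. For large $n$, each $\sigma(g-g_{\mathcal J})$ lies in $\mathcal G_n(2\epsilon)$ and has $P$-mean zero. So Lemma 4.2 and a union bound control this sum.

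Under (4.5) we also have $\hat P_ng_{\mathcal J}^2\le4\epsilon^2$. Apply Bernstein's inequality to $(\hat P_n-P)g_{\mathcal J}$, and conditionally to $(P_n^*-\hat P_n)g_{\mathcal J}$. Apart from a negligible event, each exceeds $yb_n$ in absolute value with probability at most $2\exp\{-(1+o(1))y^2nb_n^2/(8\epsilon^2)\}$, for any fixed $y>0$. A small $\epsilon$ now gives the lemma. $\square$

We can now prove the theorem. For $f=(f_1,\dots,f_m)\in\Phi^m$, let $Y_nf\in\mathbb R^{2m}$ be the vector of integrals of $f$ against the two components of $Y_n$. Put
$$\rho_f^2(v)=\inf\{\rho^2(G_2,G_1):(G_2f,G_1f)=v\}.$$

If the $f_i$ are step functions, then $\tilde P_nf=\hat P_nf$ and $\tilde P_n^*f=P_n^*f$ for large $n$. The MDP for these vectors is the bounded case of Ermakov's theorem, and we recall the argument. For bounded $g_2$, uniformly in the sample,
$$\log\mathbf E\big[e^{nb_n(P_n^*-\hat P_n)g_2}\mid X_1,\dots,X_n\big]=nb_n^2\big(\tfrac12\operatorname{Var}_{\hat P_n}g_2+O(b_n)\big).$$
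The empirical variance is within any fixed distance of $\operatorname{Var}_Pg_2$ outside an event of probability $O(e^{-cn})$. That event does not affect the expectation below, whose integrand is at most $e^{Cnb_n}$. Hence, for bounded $g_1,g_2$,
$$(nb_n^2)^{-1}\log\mathbf E\,e^{nb_n\{(P_n^*-\hat P_n)g_2+(\hat P_n-P)g_1\}}\to\tfrac12\operatorname{Var}_Pg_2+\tfrac12\operatorname{Var}_Pg_1.$$
The Gärtner–Ellis theorem gives the MDP for $Y_nf$ with rate function $\rho_f^2$.

For general $f$, choose vectors of step functions $f^{(j)}\to f$ in $L_2$. By Lemma 4.3, the $Y_nf^{(j)}$ are exponentially good approximations of $Y_nf$. By the Cauchy–Schwarz inequality, the linear maps defining $\rho^2_{f^{(j)}}$ converge uniformly on each level set of $\rho^2$. The level sets of $\rho_f^2$ are compact ellipsoids. So $Y_nf$ satisfies the MDP with rate function $\rho_f^2$ (Dembo and Zeitouni, 1998, Theorem 4.2.16).

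The Dawson–Gärtner theorem (ibid., Theorem 4.6.9) now gives the MDP in the square of the algebraic dual of $\Phi$. A component $G$ contributes
$$\sup_{f\in\Phi}\big(Gf-\tfrac12\operatorname{Var}_Pf\big)$$
to the rate function. Since $\Phi$ is dense in $L_2(P)$, this is finite only if $Gf=P(fg)$ for a centred $g\in L_2(P)$, and it then equals $\frac12Pg^2$. Such functionals belong to $\Lambda_{0\Phi}$, as do the components of $Y_n$. This proves (2.1). $\square$

## 5. Proof of Theorem 2.2

Let $\tilde P_n$ be sub-Gaussian on $\Phi$ over $\mathcal P_s$, and write $G_n=\tilde P_n-P$. We first make (2.2) uniform in the function. Next we show that $G_n$ has many small spikes at the sample points. Finally we place the large values of a function on these spikes.

**Lemma 5.1.** *Fix $P\in\mathcal P_s$. Let $f_l$ be bounded functions such that $F=\sum_l|f_l|$ is finite everywhere and belongs to $\Phi$. Suppose that $n_1<n_2<\cdots$ and*
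$$\mathbf P(|G_{n_l}f_l|>b_{n_l})>\exp\{-Rn_lb_{n_l}^2\}\quad\text{for all }l.$$
*Then $\kappa\le R\|F\|^2$.*

*Proof.* For a sequence of signs $\sigma$ put $f_\sigma=\sum\sigma_lf_l\in\Phi$. Let $E_l$ be the set of $\sigma$ for which
$$\mathbf P(|G_{n_l}f_\sigma|>b_{n_l})>\tfrac12\exp\{-Rn_lb_{n_l}^2\}.$$
It is measurable by Fubini's theorem.

If $\sigma$ and $\sigma'$ differ only in position $l$, then $f_\sigma-f_{\sigma'}=\pm2f_l$, so one of them lies in $E_l$. Thus $E_l$ has probability at least $1/2$ under fair signs, and some $\sigma$ lies in infinitely many $E_l$. Apply (2.2) to this $f_\sigma$. $\square$

**Lemma 5.2.** *Fix $P\in\mathcal P_s$.*

*i. There is $K$ such that $\mathbf P(|G_ng|>Kb_n)\le e^{-nb_n^2}$ for all $n\ge K$ and all $g$ with $|g|\le1$.*

*ii. Let $f\in\Phi$ have unbounded $\varphi_f$, and let $x,R,\eta>0$. There are $u>0$, $n_0$, and a finite union $U$ of dyadic cubes with $\lambda(U)\le\eta$, such that*
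$$\mathbf P(|G_ng|>xb_n)\le e^{-Rnb_n^2},\qquad n\ge n_0, \tag{5.1}$$
*for every step function $g$ that vanishes on $U$ and satisfies $\varphi_g\le\varphi_f$ and $\lambda(g\ne0)\le u$.*

*Proof.* Fix $\epsilon>0$. If i fails, there are $K_l\ge2^l/\epsilon$, increasing $n_l$, and functions $|g_l|\le1$ violating it. Lemma 5.1 with $f_l=g_l/K_l$ gives $\kappa\le\epsilon^2$, which is false for small $\epsilon$.

Suppose that ii fails. We choose step functions $g_l$ successively. Let $m_l=\max_{i\le l}\sup|g_i|$ and $m_0=0$. Choose $u_l>0$ so small that
$$u_l\le2^{-l}\min\{\eta,\ \lambda(|f|>m_{l-1})\},\qquad\int_0^{u_l}\varphi_f^2\,du\le2^{-l}\epsilon.$$
Take $u=u_l$, and take for $U$ the union of the sets $\{g_i\ne0\}$, $i<l$. The failure of ii provides $n_l>n_{l-1}$ and an admissible $g_l$ violating (5.1).

The $g_l$ have disjoint supports, so $F=\sum|g_l|$ is finite and $\|F\|^2\le\epsilon$. Let $y\ge0$, and let $l$ be the first index with $m_l>y$. If there is none, $\{F>y\}$ is empty. Otherwise
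$$\lambda(F>y)\le\lambda(|g_l|>y)+\sum_{i>l}u_i\le2\lambda(|f|>y).$$
Hence $F\in\Phi$. Lemma 5.1 with $f_l=g_l/x$ gives $\kappa\le R\epsilon/x^2$, which is false for small $\epsilon$. $\square$

We now introduce a family of densities. Fix a smooth $\psi$ with compact support in $(0,1)^d$ such that
$$|\psi|\le1,\qquad\int\psi\,d\lambda=0,\qquad\beta=\int|\psi|\,d\lambda>0.$$
Let $H(x)=1$ for $x_1<1/2$ and $H(x)=-1$ otherwise, and choose $\psi$ so that $\psi H\ge0$. For a dyadic cube $I$, let $\psi_I,H_I$ be these functions transferred to $I$ by translation and dilation, and set to zero outside $I$. Given $\delta_k\ge0$ with $\sum\delta_k\le1/2$ and signs $\theta=(\theta_I)$, define
$$p_\theta=1+\sum_{k\ge0}\delta_k\sum_{I\in\mathcal D_k}\theta_I\psi_I.$$

The corresponding pm $P_\theta$ belongs to $\mathcal P_0$. The $r$-th differences of the inner sum are at most $C\min\{1,(2^k|y|)^r\}$. Since $r>s$, it follows that every $P_\theta$ lies in $\mathcal P_s$ when $s>0$ and
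$$\delta_k=\delta_02^{-ks} \tag{5.2}$$
with a sufficiently small $\delta_0>0$.

**Lemma 5.3.** *Let the $\delta_k$ be such that all $P_\theta$ lie in $\mathcal P_s$. There is $K_1$ with the following property. Suppose that, along an infinite set of $n$, the numbers $k=k_n$ and $N=2^{dk}$ satisfy*
$$\delta_k\ge K_1b_n,\qquad N\ge n,\qquad\text{and either}\quad b_n\log n\to0\quad\text{or}\quad N\ge n^3. \tag{5.3}$$
*Then there are $P\in\mathcal P_s$ and $c_0\in(0,1/4]$ such that, for infinitely many of these $n$, with probability at least $1/2$, at least $c_0n$ cubes $I\in\mathcal D_k$ contain an observation and satisfy $|G_nH_I|\ge c_0/n$.*

We call such cubes *heavy*.

*Proof.* Give $\theta$ independent fair signs, and draw the sample from $P_\theta$. For an integer $K$, let $\Theta_K$ be the set of $\theta$ for which the bound of Lemma 5.2.i holds for all $n\ge K$ and all step functions with values $\pm1$. There are countably many such functions, so $\Theta_K$ is measurable. These sets increase to the whole space. Choose $K_0$ such that $\Theta_{K_0}$ has probability at least $0.99$, and put $K_1=4K_0/\beta$.

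Write $\delta=\delta_k$ and $e_I=G_nH_I$. In this proof $n_I$ counts all observations in $I\in\mathcal D_k$. Let $p'$ be $p_\theta$ with level $k$ omitted, and put $y_I=\tilde P_nH_I-\int H_Ip'\,d\lambda$. For $g_\theta=\sum_{I\in\mathcal D_k}\theta_IH_I$ we have
$$e_I=y_I-\beta\delta\theta_I/N,\qquad G_ng_\theta=\sum_I\theta_Iy_I-\beta\delta. \tag{5.4}$$
Since $\beta\delta/2>K_0b_n$, for large $n$ the event $|G_ng_\theta|\ge\beta\delta/2$ has joint probability at most $0.01+e^{-nb_n^2}$.

Condition on the sample, the randomization and the signs of the other levels. This fixes the $y_I$. The likelihood factorizes over the cubes, so the $\theta_I$, $I\in\mathcal D_k$, are conditionally independent. Each observation in $I$ changes the log odds of $\theta_I$ by at most $4\delta$. The conditional mean $\mu_I$ of $\theta_I$ therefore satisfies $|\mu_I|\le2\delta n_I$.

We may generate $\theta_I$ by forcing it to equal $\operatorname{sign}\mu_I$ with probability $|\mu_I|$, and tossing a fair coin otherwise. Suppose that $\sum n_I|y_I|\le\beta/8$. By Markov's inequality, with probability at least $1/2$ the sum of $|y_I|$ over the forced cubes is at most $\beta\delta/2$. Given the set of forced cubes, the other terms of $\sum\theta_Iy_I$ have a symmetric sum. By (5.4), $G_ng_\theta\le-\beta\delta/2$ with conditional probability at least $1/4$.

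Hence the event $\sum n_I|y_I|\le\beta/8$ has joint probability at most $0.04+o(1)$. Since $n\le N$ and $\delta\to0$, (5.4) shows that
$$\sum_In_I|e_I|\ge\beta/9 \tag{5.5}$$
with joint probability at least $0.95$ for large $n$. The set of $\theta$ under which (5.5) has probability at least $3/4$ thus has measure at least $0.8$. Some $\theta$ belongs to infinitely many of these sets. Fix $P=P_\theta$, keep only those $n$, and let $K$ be the constant of Lemma 5.2.i for this $P$.

We next show that the sum (5.5) is spread over many cubes. Let $\sigma_I$ be new fair signs. By Lemma 5.2.i, Fubini's theorem and Markov's inequality, with probability tending to one the numbers $e_I$ satisfy
$$\mathbf P_\sigma\Big(\sum_I\sigma_Ie_I>Kb_n\Big)\le e^{-nb_n^2/2}. \tag{5.6}$$
Number the cubes so that $|e_1|\ge|e_2|\ge\cdots$. Put $m=[nb_n^2/6]$ and $V^2=\sum_{j>m}e_j^2$.

The sum in (5.6) is at least $\sum_{j\le m}|e_j|$ with probability at least $2^{-m-1}$. Next, divide the indices into residue classes modulo $m$. In each class the sum of the $e_j^2$ is at least $V^2/m$. By the Paley–Zygmund inequality, the signed sum over a class is at least $V/(2\sqrt m)$ with probability at least $3/32$. So the whole sum is at least $\sqrt m\,V/2$ with probability at least $(3/32)^m$. Both probabilities exceed $e^{-nb_n^2/2}$ for large $n$. Therefore (5.6) implies
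$$\sum_{j\le m}|e_j|\le Kb_n,\qquad V\le5Kn^{-1/2}. \tag{5.7}$$

Since $nP(I)\le2$, we have $\mathbf E\sum n_I^4\le47n$. Thus $\sum n_I^4\le470n$ with probability at least $0.9$. Also
$$\mathbf P(\max_In_I\ge l)\le n(2n/N)^{l-1}/l!.$$
Taking $l=\lceil\log n\rceil$ or $l=2$, according to the case in (5.3), gives $b_n\max_In_I\to0$ in probability.

So the first $m$ cubes contribute $o(1)$ in probability to (5.5). The cubes with $|e_I|<\beta/(20n)$ contribute at most $\beta/20$. Let $W$ be the number of the remaining occupied cubes. For large $n$, with probability at least $1/2$, Hölder's inequality gives
$$\beta/20\le V\,(470n)^{1/4}\,W^{1/4}$$
and (5.7) holds. Then $W\ge cn$, and any sufficiently small $c_0$ will do. $\square$

**Lemma 5.4.** *Let $n$ run through the subsequence given by Lemma 5.3, and let $f\in\Phi$.*

*i. Let $m=m_n$ and $j=j_n$ be positive integers such that $a=N/(jn)\ge1$ and $m\log(ea)=O(nb_n^2)$. Then*
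$$\sum_{i=1}^m\varphi_f\Big(\frac i{an}\Big)=o(nb_n).$$

*ii. If $\log N=O(nb_n^2)$, then $\bar\varphi_f(1/N)=o(nb_n)$.*

*Proof.* Both statements are clear if $\varphi_f$ is bounded. Otherwise fix $x>0$ and a large $R$, and apply Lemma 5.2.ii with $\eta=c_0/6$. For large $n$, $U$ is a union of cubes of $\mathcal D_k$. By the law of large numbers, $U$ contains at most $c_0n/2$ observations with probability tending to one. Hence with probability at least $1/3$ there are $\lceil c_0n/2\rceil$ heavy cubes outside $U$. On this event we mark that many of them.

To prove i, choose $m$ disjoint groups of $j$ cubes outside $U$, uniformly at random and independently of the sample and the estimator. With independent fair signs $\sigma_I$, put
$$g=\sum_{i=1}^m\varphi_f(ij/N)\sum_{I\text{ in group }i}\sigma_IH_I.$$
Then $\varphi_g\le\varphi_f$ and $\lambda(g\ne0)\le m/(an)=O(b_n^2)$. So (5.1) holds for every realization of $g$ when $n$ is large.

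Suppose that each group chosen so far contains exactly one marked cube. Then $N'\in[N/2,N]$ cubes remain, of which $W'\in[c_0n/4,c_0n]$ are marked. The next group contains exactly one marked cube with probability at least
$$\frac{jW'}{N'}\Big(1-\frac{jW'}{N'}\Big)\ge\frac{c_0}{8a}.$$
The sign of that cube agrees with the sign of $G_nH_I$ with probability $1/2$. The unmarked cubes make a symmetric contribution to $G_ng$. Consequently
$$G_ng\ge\frac{c_0}n\sum_{i=1}^m\varphi_f\Big(\frac i{an}\Big)$$
with joint probability at least $\frac16(c_0/(16a))^m$. For $R$ large enough this exceeds $e^{-Rnb_n^2}$. By (5.1), the right side of the last display is at most $xb_n$ for large $n$. Since $x$ is arbitrary, i follows.

To prove ii, divide each cube $I$ outside $U$ into $N^2$ dyadic subcubes. Assign to them the values $\varphi_f(i/N^3)$, $1\le i\le N^2$, in each of the $N^2$ cyclic shifts of a fixed order, and multiply by $H_I$. This gives at most $N^3$ functions, all satisfying (5.1) for large $n$. If $R$ is large, then with probability tending to one $|G_ng|\le xb_n$ for all of them.

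The average of the $N^2$ functions belonging to $I$ is $H_I$ multiplied by
$$N^{-2}\sum_{i=1}^{N^2}\varphi_f(i/N^3)\ge N\int_{N^{-3}}^{1/N}\varphi_f\,du\ge\bar\varphi_f(1/N)-N^{-1/2}\|f\|.$$
Taking a marked cube $I$, we get $\bar\varphi_f(1/N)\le xnb_n/c_0+o(1)$. This proves ii. $\square$

When $s>0$, we use the amplitudes (5.2), and we let $k_n$ be the largest $k$ with $\delta_k\ge K_1b_n$. Then
$$cb_n^{-d/s}\le N\le Cb_n^{-d/s}. \tag{5.8}$$

*Proof of statement i of the theorem.* Suppose that A fails. Then there are $f\in\Phi$ and $R,\epsilon>0$ such that, for infinitely many $n$ and some $t=t_n\in[1,Rnb_n^2]$,
$$\varphi_f(u_n(t))\ge\epsilon t/b_n. \tag{5.9}$$
We arrange that (5.3) holds and that $N\ge(1+R)ne^t$ for large $n$.

If $0<s<d/2$ and $nb_n^2=o(\log n)$, this follows from (5.8), because $N\ge n^{1+c}$ and $e^t=n^{o(1)}$. If $s=0$, pass to a subsequence $n_l$, $l\ge1$, with $b_{n_l}\le4^{-l}$. Choose increasing levels $k_{n_l}$ so large that $N\ge\max\{n^3,(1+R)ne^t\}$. Put $\delta_{k_{n_l}}=2^{-l-1}$, and $\delta_k=0$ at the other levels. Then (5.3) holds for large $l$, whatever the value of $K_1$.

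Apply Lemma 5.4.i with
$$m=\lceil nb_n^2/t\rceil,\qquad j=\big[N/((1+R)ne^t)\big].$$
We have $m\le(1+R)nb_n^2/t$ and $(1+R)e^t\le a\le2(1+R)e^t$. Hence $m\log(ea)=O(nb_n^2)$ and $m/(an)\le u_n(t)$. By (5.9), the sum in the lemma is at least $m\varphi_f(u_n(t))\ge\epsilon nb_n$. This is a contradiction.

*Proof of statement ii of the theorem.* Suppose that B fails. Then there are $f\in\Phi$ and $\epsilon>0$ such that, for infinitely many $n$ and some $t=t_n\in[1,T_n]$,
$$\bar\varphi_f(u_n(t))\ge\epsilon t/b_n. \tag{5.10}$$
By (2.3), $t_n\to\infty$. Hence $e^{T_n}=b_n^{-d/s}/n\to\infty$ along these $n$. By (5.8), condition (5.3) holds, $N\ge cne^{T_n}$, and both $t$ and $\log N$ are $O(\log n)=O(nb_n^2)$.

Take
$$m=\lceil2nb_n^2/t\rceil,\qquad j=\max\{1,\ [N/(ne^t)]\}.$$
Then $a\ge1$ and $ce^t\le a\le2e^t$. Also $m\log(ea)=O(nb_n^2)$ and $m/(an)\ge u_n(t)$. The functions $\varphi_f$ and $\bar\varphi_f$ are nonincreasing, and $1/(an)\ge1/N$. So the two parts of Lemma 5.4 give
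$$an\int_0^{m/(an)}\varphi_f\,du\le\bar\varphi_f(1/N)+\sum_{i=1}^m\varphi_f\Big(\frac i{an}\Big)=o(nb_n).$$
By (5.10), the left side is at least $cne^tu_n(t)\bar\varphi_f(u_n(t))\ge c\epsilon nb_n$. This contradiction completes the proof. $\square$

## 6. Proof of Theorem 2.3

We first determine when B holds for $\Phi=L_q$, $q\ge2$. The supremum in B is a seminorm of $f$, and it tends to zero for bounded $f$. Hölder's inequality gives $\bar\varphi_f(u)\le u^{-1/q}\|f\|_{L_q}$, with equality for the indicator of a set of measure $u$. By the density of bounded functions and the Banach–Steinhaus theorem, B holds if and only if
$$\sup_{1\le t\le T_n}\frac{b_n}t\,u_n(t)^{-1/q}=O(1).$$
Raising to the power $q$, we see that this is equivalent to
$$b_n^{q-2}e^{T_n}T_n^{1-q}=O(1). \tag{6.1}$$

Let $q=2$. Then (6.1) says that $T_n$ is bounded, that is, $\liminf n^{s/d}b_n>0$. In this case Theorem 2.1.ii applies.

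Otherwise $s<d/2$, and $n^{s/d}b_n\to0$ along a subsequence. Along a further subsequence, $nb_n^2/\log n$ either stays away from zero or tends to zero. In the first case B fails, and $L_2$ is not attainable by Theorem 2.2.ii. In the second case put $t_n=nb_n^2$, and thin the subsequence so that $\sum t_ne^{-t_n}<\infty$. The function
$$f(x)=\sup_n\frac{t_n}{b_n}\,\chi\big(0<x_1<2u_n(t_n)\big)$$
has $\|f\|^2\le2\sum t_ne^{-t_n}$ and $\varphi_f(u_n(t_n))\ge t_n/b_n$ for large $n$. So A fails, and $L_2$ is not attainable by Theorem 2.2.i. This proves i.

Let $q>2$. Since $b_n^{2-q}\to\infty$, (6.1) is equivalent to $e^{T_n}=O(b_n^{2-q}|\log b_n|^{q-1})$, and hence to
$$\liminf_{n\to\infty}\ nb_n^{d/s-q+2}\,|\log b_n|^{q-1}>0. \tag{6.2}$$

If $sq\ge d$, (6.2) follows from $nb_n^2\to\infty$, and Theorem 2.1.ii applies. If $nb_n^2=o(\log n)$, the supremum in A is at most
$$\|f\|_{L_q}\,b_n^{1-2/q}e^{Rnb_n^2/q}\to0,$$
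and Theorem 2.1.i applies. This proves ii.

Finally let $sq<d$. Since $|\log b_n|\le\log n$ for large $n$, (6.2) implies (2.6). The converse holds because $b^{d/s-q+2}|\log b|^{q-1}$ is increasing for small $b$. Statement iii now follows from Theorems 2.1.ii and 2.2.ii. $\square$
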